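# A Smoothing Gauss–Newton Method for Semi-Infinite Programming with an Unknown, Possibly Infinite, Set of Attainers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fast methods for semi-infinite programs with twice continuously differentiable data. We replace the KKT system by a smooth system without multipliers, and combine Gauss–Newton runs on this system with a smoothing Newton method. The method uses only point evaluations and linear algebra, and it does not need the number of attainers (active indices). If the smoothing iterates are bounded, then either some run converges superlinearly to a feasible Fritz John point, or the smoothing iterates accumulate only at stationary points. The rate is quadratic for locally Lipschitz Hessians. The first case must occur if the smoothing iterates approach a minimizer with finitely many attainers and quadratic growth at both levels. The same holds for a continuum of attainers, under constant rank and transversality conditions along a manifold containing it. Neither strict complementarity nor uniqueness of multipliers is required. Without a lower level assumption, no deterministic method based on point evaluations can guarantee even linear convergence.

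**Key words:** Semi-infinite programming, Continuum of attainers, Quadratic growth, Smoothing Newton method, Gauss–Newton method

## 1. Introduction

A semi-infinite programming (SIP) problem has finitely many variables and infinitely many constraints. Such problems arise when an inequality must hold at every time, frequency or position, as in Chebyshev approximation and filter design [5]. We consider

$$\min\{f(x):\ g(x,v)\le 0\ \ \forall v\in V\},\qquad V=\{v\in\mathbb R^m:\ c_j(v)\le0,\ j=1,\dots,q\},\tag{1}$$

where $x\in\mathbb R^n$, the functions $f,g,c_j$ are $C^2$ everywhere, and $V$ is nonempty and compact.

Put $\varphi(x)=\max_{v\in V}g(x,v)$. We call every $v\in V$ with $g(x,v)=0$ an **attainer** of the feasible point $x$. Let

$$G(x)=\operatorname{conv}\big(\{(\nabla f(x),0)\}\cup\{(\nabla_xg(x,v),g(x,v)):v\in V\}\big).\tag{2}$$

By Carathéodory's theorem, $G$ has a closed graph. We call $x$ **stationary** if $(0,\varphi(x)_+)\in G(x)$, where $a_+=\max\{a,0\}$. An infeasible stationary point is a critical point of $\varphi$. The feasible stationary points are the **Fritz John (FJ) points**. Every local minimizer is an FJ point, and an FJ point satisfying the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) is a KKT point [3, 5].

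Following Qi, Wu and Zhou [14], Li, Qi, Tam and Wu [9] fix an integer $p$ and solve the system $H(z)=0$, $z=(x,u,v,w)$, given by

$$\begin{aligned}&\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v^i)=0,&&\phi_{FB}(u_i,-g(x,v^i))=0,\\&-u_i\nabla_vg(x,v^i)+\sum_{j=1}^qw^i_j\nabla c_j(v^i)=0,&&\phi_{FB}(w^i_j,-c_j(v^i))=0.\end{aligned}\tag{3}$$

Here $i\le p$, $j\le q$ and $\phi_{FB}(a,b)=\sqrt{a^2+b^2}-a-b$. Their smoothing Newton method drives $H$ to zero if a level set of $\|H\|$ is bounded and the smoothed Jacobians are nonsingular on it. The convergence is superlinear or quadratic if, at the limit, all matrices in $\partial_CH$ are nonsingular, where $\partial_CH$ is the product of the generalized gradients of the components [9, Theorems 5 and 6]. The number $p$ must be supplied, and the limit need not be feasible for (1).

Later work removed some of these restrictions.

- Qi, Ling, Tong and Zhou [13] and Ling, Ni, Qi and Wu [10] enforce feasibility through an integral over $V$. They obtain superlinear convergence under regularity conditions on a KKT system.
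- Stein and Tezel [17, 18] dispense with strict complementarity for convex lower level problems, keeping linear independence and second order conditions.
- Seidel and Küfer [15] prove quadratic convergence of an adaptive discretization method. They solve the lower level problems globally, and assume the reduction ansatz, strong stability and one attainer per semi-infinite constraint.
- Polak, Qi and Sun [12] obtain order $3/2$ for semi-infinite min-max problems under convexity assumptions, by minimizing second order models of the max function.

Even with finitely many constraints, quadratic growth is weaker than the usual hypotheses of Newton methods. Under quadratic growth and the Mangasarian–Fromovitz condition, Anitescu [1] obtains superlinear convergence using quadratically constrained subproblems.

To state our assumptions, let $x^*$ be feasible and let $Z$ be its set of attainers. Put

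$$h_0=-g,\qquad h_j=c_j\ \ (j\ge1),\qquad b_j=\nabla_vh_j,\qquad I(v)=\{j\ge0:h_j(x^*,v)=0\}.$$

**ASSUMPTION 1.** *There is $\kappa>0$ such that, for all $x$ near $x^*$,*

$$\max\{f(x)-f(x^*),\ \varphi(x)\}\ge\kappa\|x-x^*\|^2.\tag{4}$$

**ASSUMPTION 2.** *For each $\bar v\in Z$ there are an embedded $C^1$ submanifold $S\ni\bar v$ of $\mathbb R^m$, a set $I_0$ with $0\in I_0\subset I(\bar v)$, and $\kappa_0>0$ such that the following hold near $\bar v$.*

*(a) $h_j(x^*,\cdot)=0$ on $S$ for $j\in I_0$, and $\max_{j\in I_0}h_j(x^*,v)\ge\kappa_0\operatorname{dist}(v,S)^2$.*

*(b) Each subfamily of $\{b_j(x^*,v)\}_{j\in I_0}$ has constant rank for $v\in S$.*

*(c) The projections of $b_j(x^*,\bar v)$, $j\in I(\bar v)\setminus I_0$, onto the tangent space of $S$ at $\bar v$ are linearly independent.*

Under EMFCQ, Assumption 1 is the usual quadratic growth of $f$ on the feasible set. Assumption 2 covers, among others, the following cases.

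- **Isolated attainers.** Take $S=\{\bar v\}$ and $I_0=I(\bar v)$. Then (b) and (c) are void, and (a) is the lower level analogue of (4). No constraint qualification is involved.
- **Curves and surfaces of attainers.** Suppose that no $c_j$ is active, $Z$ is locally a manifold, and $\nabla^2_{vv}g$ is negative definite on its normal space. Take $S=Z$ and $I_0=\{0\}$.
- **All indices active.** Suppose that $g(x^*,\cdot)=0$ near $V$ and the active $\nabla c_j$ are linearly independent. Take $S=\mathbb R^m$ and $I_0=\{0\}$.

We propose a method that needs no value of $p$ and never maximizes or integrates over $V$. If its smoothing iterates are bounded and approach a point satisfying Assumptions 1 and 2, it converges superlinearly to a feasible FJ point. For locally Lipschitz Hessians the rate is quadratic, and accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ point evaluations. The same holds at a feasible solution of (3) that lists every attainer once with $u_i>0$, if just one matrix in $\partial_CH$ is nonsingular. We know of no earlier quadratic convergence theorem for (1) under Assumptions 1 and 2, even for finite $Z$.

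The result is asymptotic: we do not bound the work spent before fast convergence begins, and we report no numerical tests. For nonconvex problems, the limit need not be a minimizer. The theorem of [9] also covers zeros of $H$ that are infeasible or omit some attainers, which our comparison with it leaves aside.

Several ingredients are known. These are two-phase methods [5], the exponential penalty [2], and the identification of active constraints by thresholds [4, 20]. Gauss–Newton steps on overdetermined optimality systems appear in [6, 7], and adding rank conditions to a singular system is the idea of deflation [8]. Our parabolic argument follows the second order theory of SIP [3, 16], in which manifolds of attainers are treated in [3]. The new step is to show that rank conditions at finitely many sampled attainers determine $x^*$ in a nonsingular way, even if those attainers support no nonnegative multiplier.

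Section 2 introduces the equations and Section 3 the method. Section 4 proves convergence. Section 5 gives an example on which (3) is degenerate for every $p$, and Section 6 shows that Assumption 2 cannot be omitted.

## 2. A Smooth Equation Reformulation

We first express linear dependence by a polynomial equation. For vectors $b_1,\dots,b_l$, put $A=(b_1,\dots,b_{l-1})$ and

$$\Gamma(b_1,\dots,b_l)=\det(A^TA)\,b_l-A\operatorname{adj}(A^TA)A^Tb_l,\qquad\Gamma(b_1)=b_1.\tag{5}$$

If $A$ has full column rank, then $\Gamma=\det(A^TA)\,\Pi b_l$, where $\Pi$ projects onto the orthogonal complement of the range of $A$. Otherwise $A^TA\operatorname{adj}(A^TA)=0$, so $A\operatorname{adj}(A^TA)=0$ and $\Gamma=0$. Thus $\Gamma$ vanishes exactly when its arguments are linearly dependent.

**LEMMA 1.** *Let $b_1,\dots,b_l$ be $C^1$ functions, evaluated at a fixed point. Let a dot denote the derivative there in a fixed direction. Suppose that $\sum_j\lambda_jb_j=0$ at this point.*

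*(i) If $b_1,\dots,b_{l-1}$ are independent and $\lambda_l\ne0$, then $\dot\Gamma=0$ if and only if $\sum_j\lambda_j\dot b_j\in\operatorname{span}\{b_1,\dots,b_l\}$.*

*(ii) If $\dot\Gamma=0$ for every minimal dependent subfamily, then $\sum_j\lambda_j\dot b_j\in\operatorname{span}\{b_j:\lambda_j\ne0\}$.*

*Proof.* In (i), we have $\lambda_l\Gamma=\det(A^TA)\,\Pi\sum_j\lambda_jb_j$ near the point, and the sum vanishes at the point. Hence $\lambda_l\dot\Gamma=\det(A^TA)\,\Pi\sum_j\lambda_j\dot b_j$.

For (ii), induction on the size of the support writes $\lambda$ as a sum of linear relations with minimal supports contained in that of $\lambda$. Apply (i) to each of them. □

A *test set* is a nonempty $K\subset\{0,\dots,q\}$ with at most $m+1$ elements. Let $\Gamma_K(x,v)$ be $\Gamma$ applied to $b_j(x,v)$, $j\in K$, in increasing order of $j$. The **type** of $v\in Z$ is $T(v)=(I(v),\mathcal D(v))$, where $\mathcal D(v)$ consists of the test sets $K\subset I(v)$ with $\Gamma_K(x^*,v)=0$. For any pair $T=(I,\mathcal D)$, define

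$$E_T(x,v)=\big((h_j(x,v))_{j\in I},\ (\Gamma_K(x,v))_{K\in\mathcal D}\big).\tag{6}$$

For $y=(x,v^1,\dots,v^N)$, put $a_0(y)=\nabla f(x)$ and $a_i(y)=\nabla_xg(x,v^i)$. Given pairs $T_i=(I_i,\mathcal D_i)$ and disjoint sets $B\subset\{1,\dots,N\}$ and $B'\subset\{0,\dots,N\}$, define

$$F(y)=\begin{pmatrix}E_{T_i}(x,v^i),&i=1,\dots,N\\ \Gamma(a_B(y),a_i(y)),&i\in B'\end{pmatrix},\tag{7}$$

where $a_B=(a_i)_{i\in B}$. The map $F$ is $C^1$. Its Jacobian $F'$ is locally Lipschitz if the Hessians of the data are.

Let $\mathcal A=\operatorname{span}\{\nabla_xg(x^*,v):v\in Z\}$, and let $P$ be the orthogonal projector onto $\mathcal A^\perp$. For a finite, possibly empty, set $Y=\{v^1,\dots,v^N\}\subset Z$, put $y^*=(x^*,v^1,\dots,v^N)$. We say that $F$ is **associated** with $Y$ if

$$T_i=T(v^i),\qquad a_B(y^*)\text{ is a basis of }\mathcal A,\qquad B'=\{i\notin B:a_i(y^*)\in\mathcal A\}.$$

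Then $F(y^*)=0$. Such an $F$ exists exactly when $a_1(y^*),\dots,a_N(y^*)$ span $\mathcal A$.

To describe $\ker F'(y^*)$, we use the following linear equations in $d\in\mathbb R^n$, $\xi\in\mathbb R^m$ and $X\in\mathbb R^{n\times n}$:

$$E'_{T(v)}(x^*,v)(d,\xi)=0,\tag{8}$$

$$P\big(\nabla^2_{xx}g(x^*,v)d+\nabla^2_{xv}g(x^*,v)\xi\big)=X\nabla_xg(x^*,v),\tag{9}$$

$$P\nabla^2f(x^*)d=X\nabla f(x^*).\tag{10}$$

By Lemma 1(ii), equation (8) implies that, in the direction $(d,\xi)$,

$$\dot h_j=0\ \ (j\in I(v)),\qquad\sum_jw_j\dot b_j\in\operatorname{span}\{b_j:w_j\ne0\}\ \text{ whenever }\sum_{j\in I(v)}w_jb_j=0.\tag{11}$$

**LEMMA 2.** *Let $F$ be associated with $Y$. Then $(d,\xi^1,\dots,\xi^N)\in\ker F'(y^*)$ if and only if there is $X$ such that (10) holds and (8), (9) hold for every $(v,\xi)=(v^i,\xi^i)$.*

*Proof.* Equations (9) and (10) read $P\dot a_i=Xa_i$ for $0\le i\le N$. Those with $i\notin B'$ prescribe $X$ on linearly independent vectors, so they can always be met. For $i\in B'$, write $a_i=\sum_{k\in B}\lambda_ka_k$. The $i$th equation then becomes $P(\dot a_i-\sum_k\lambda_k\dot a_k)=0$. By Lemma 1(i), this says that $\Gamma(a_B,a_i)$ has zero derivative. □

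**DEFINITION.** A finite set $Y\subset Z$ is **complete** if it has an associated map, and every associated $F$ vanishes on a $C^1$ submanifold $M\ni y^*$ of $\{x^*\}\times\mathbb R^{mN}$ whose tangent space at $y^*$ is $\ker F'(y^*)$.

The feasible point $x^*$ is **regular** if there are a finite $Y_0\subset Z$ and $\rho>0$ with the following property: a finite $Y\subset Z$ is complete whenever, for each $v\in Y_0$, it contains a point of type $T(v)$ within distance $\rho$ of $v$.

Section 4.3 shows that Assumptions 1 and 2 imply regularity.

## 3. A Smoothing Function and a Smoothing Gauss–Newton Method

We are given finite sets $V_k\subset V$ and numbers $\Delta_k\to0$ with $\operatorname{dist}(v,V_k)\le\Delta_k$ for all $v\in V$. The functions $\varphi_k(x)=\max_{v\in V_k}g(x,v)$ converge to $\varphi$ uniformly on bounded sets. Choose positive $\mu_k\to0$ with $\mu_k|V_k|\le1$, and put

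$$\Psi_k(x)=f(x)+\mu_k\sum_{v\in V_k}\exp\big(g(x,v)/\mu_k\big).\tag{12}$$

A zero of (7) need not give an FJ point, so we need a test. Given $x$ and $\ell\ge1$, consider the vectors $(\nabla f(x),0)$ and $(\nabla_xg(x,v),g(x,v))$, $v\in V_\ell$. Starting from $r_0=0$, obtain $r_{i+1}$ by adding to $r_i$ one of these vectors that has the least inner product with $r_i$. Put

$$\theta_\ell(x)=\|r_\ell\|/\ell+\varphi_\ell(x)_+.\tag{13}$$

**LEMMA 3.** *(i) If $x_\ell\to x$ and $\theta_\ell(x_\ell)\to0$, then $x$ is an FJ point.*

*(ii) If $x^*$ is an FJ point, there is $L_0$ such that $\theta_\ell(x)\le L_0(\|x-x^*\|+\Delta_\ell+\ell^{-1/2})$ for all $\ell$ and all $x$ with $\|x-x^*\|\le1$.*

*Proof.* Part (i) holds because $r_\ell/\ell\in G(x_\ell)$ and $\varphi_\ell(x_\ell)\to\varphi(x)$.

For (ii) we use the perceptron argument [11]. In a representation of $0\in G(x^*)$, replace $x^*$ by $x$ and each $v$ by a nearest point of $V_\ell$. This gives a convex combination of the vectors considered above with norm at most $e=L(\|x-x^*\|+\Delta_\ell)$. Here $L$ is independent of $x$ and $\ell$, and we take it large enough to bound the norms of these vectors. Hence

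$$\|r_{i+1}\|^2\le\|r_i\|^2+2e\|r_i\|+L^2,$$

and induction gives $\|r_i\|\le ie+L\sqrt i$. Finally, $\varphi_\ell(x)_+\le L\|x-x^*\|$. □

To *scan* a list of vectors with threshold $\sigma$ means to go through it in order, selecting each vector whose distance from the span of those already selected exceeds $\sigma$.

**PROCEDURE RUN$(x,k,\tau,\sigma,\delta)$.**

**R1** For each $v\in V_k$, let $I=\{j:|h_j(x,v)|\le\delta\}$, and let $\mathcal D$ consist of the test sets $K\subset I$ with $\|\Gamma_K(x,v)\|\le\delta$. Call $v$ a *candidate* with *label* $(I,\mathcal D)$ if

- $0\in I$, and $|h_j(x,v)|\ge\tau$ for all $j\notin I$;
- $\|\Gamma_K(x,v)\|\ge\tau$ for all test sets $K\subset I$ outside $\mathcal D$.

For each label, choose an inclusion-maximal set of candidates with that label and with mutual distances at least $\tau$. Let $v^1,\dots,v^N$ be all chosen points and $T_1,\dots,T_N$ their labels. Put $y_0=(x,v^1,\dots,v^N)$.

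**R2** Scan $a_1(y_0),\dots,a_N(y_0)$ with threshold $\tau$, and let $B$ index the selected vectors. Let $B'$ consist of the $i\in\{0,\dots,N\}\setminus B$ for which $a_i(y_0)$ is within $\tau$ of the span of $a_B(y_0)$. Define $F$ by (7). Abandon the run if $F$ has no components.

**R3** Scan the columns of $F'(y_0)$ belonging to $v^1,\dots,v^N$ with threshold $\sigma$. The selected coordinates and all coordinates of $x$ are *free*. Let $J(y)$ consist of the free columns of $F'(y)$.

**R4** For $t=0,1,\dots$, abandon the run if $J(y_t)^TJ(y_t)$ has an eigenvalue below $\delta^2$. Otherwise solve

$$J(y_t)^TJ(y_t)\,s=-J(y_t)^TF(y_t),\tag{14}$$

and add $s$ to the free coordinates to obtain $y_{t+1}=(x_{t+1},v^1_{t+1},\dots,v^N_{t+1})$. Abandon the run unless all of the following hold:

- $\|F(y_{t+1})\|\le\frac12\|F(y_t)\|$;
- $c_j(v^i_{t+1})\le0$ for all $i$ and all $j\notin I_i$;
- if $t+1$ equals $t_\ell:=\sum_{i=1}^\ell i|V_i|$ for some $\ell$, then $\theta_\ell(x_{t+1})\le(\Delta_\ell+\ell^{-1/2})/\tau$.

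Step R3 prevents the points $v^i$ from sliding along a continuum of attainers. The spacing of the $t_\ell$ keeps the average cost per step bounded.

**ALGORITHM 1 (A Smoothing Gauss–Newton Method for SIP).**

**Initial** Choose $x^0\in\mathbb R^n$ and put $k=1$.

**Step 1** Let $x$ be whichever of $x^0,x^{k-1}$ has the smaller value of $\Psi_k$. While $\|\nabla\Psi_k(x)\|>\mu_k$, solve

$$(\nabla^2\Psi_k(x)+\gamma\,\mathrm{Id})\,d=-\nabla\Psi_k(x)$$

and replace $x$ by $x+\alpha d$. Here $\gamma\ge0$ is the least number making all eigenvalues of the matrix at least $\mu_k$, and $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with $\Psi_k(x+\alpha d)\le\Psi_k(x)+\frac14\alpha\nabla\Psi_k(x)^Td$. Call the resulting point $x^k$.

**Step 2** For all $\tau,\sigma,\delta\in\{2^{-1},\dots,2^{-k}\}$ with $\delta<\tau$, one triple after another, execute RUN$(x^k,k,\tau,\sigma,\delta)$.

**Step 3** If all these runs are abandoned, increase $k$ by one and return to Step 1.

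## 4. Global and Superlinear Convergence of the Method

**ASSUMPTION 3.** *The points generated in Step 1, over all $k$, form a bounded set.*

This holds, for example, if $x^0$ is feasible and $\{x:f(x)\le f(x^0)+1\}$ is bounded. Indeed, all these points then satisfy $f(x)\le\Psi_k(x)\le\Psi_k(x^0)\le f(x^0)+1$.

### 4.1. GLOBAL CONVERGENCE

**THEOREM 1.** *Under Assumption 3, Step 1 always terminates. If every run is abandoned, then every accumulation point of $\{x^k\}$ is stationary. If moreover $x^0$ is feasible, every accumulation point is an FJ point.*

*Proof.* For fixed $k$, the matrices in Step 1 have eigenvalues in a compact subinterval of $(0,\infty)$, and $\nabla\Psi_k$ is Lipschitz on bounded sets. Thus the step sizes are bounded away from zero, and each step lowers $\Psi_k$ by at least a fixed amount. Since $\Psi_k$ is bounded on bounded sets, Step 1 terminates.

Put $\Lambda=1+\sum_{v\in V_k}e^{g(x^k,v)/\mu_k}$, $\lambda_0=1/\Lambda$ and $\lambda_v=e^{g(x^k,v)/\mu_k}/\Lambda$. These weights sum to one, and

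$$\Big\|\lambda_0\nabla f(x^k)+\sum_v\lambda_v\nabla_xg(x^k,v)\Big\|=\|\nabla\Psi_k(x^k)\|/\Lambda\le\mu_k.$$

Their entropy is at most $\log(1+|V_k|)$, so

$$\begin{aligned}\varphi_k(x^k)_+\ \ge\ \sum_v\lambda_vg(x^k,v)&=\mu_k\log\Lambda+\mu_k\Big(\lambda_0\log\lambda_0+\sum_v\lambda_v\log\lambda_v\Big)\\&\ge\varphi_k(x^k)_+-\mu_k\log(1+1/\mu_k).\end{aligned}$$

Since $G$ has a closed graph, every accumulation point is stationary.

If $x^0$ is feasible, then $\mu_ke^{\varphi_k(x^k)/\mu_k}\le f(x^0)+1-f(x^k)$. The right side is bounded, so $\limsup_k\varphi_k(x^k)\le0$. □

### 4.2. SUPERLINEAR CONVERGENCE

Suppose that $F(\bar y)=0$ and that $\bar y$ differs from $y_t$ only in the free coordinates. Then (14) gives

$$\|y_{t+1}-\bar y\|\le\frac{\|F(\bar y)-F(y_t)-F'(y_t)(\bar y-y_t)\|}{\sigma_{\min}(J(y_t))},\tag{15}$$

where $\sigma_{\min}$ denotes the least singular value.

**LEMMA 4.** *In a run that is never abandoned, $y_t$ converges Q-superlinearly to some $\bar y=(\bar x,\bar v^1,\dots,\bar v^N)$. The point $\bar x$ is an FJ point, and the $\bar v^i$ are attainers of $\bar x$. If the Hessians of the data are locally Lipschitz, the convergence is Q-quadratic.*

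*Proof.* The tests in R4 give $\|y_{t+1}-y_t\|\le\|F(y_t)\|/\delta\le2^{-t}\|F(y_0)\|/\delta$. Hence $y_t$ converges to a zero $\bar y$ of $F$. Both rates follow from (15), whose denominator is at least $\delta$.

Lemma 3(i) shows that $\bar x$ is an FJ point. The equations $E_{T_i}(\bar x,\bar v^i)=0$ and the tests on the $c_j$ give $\bar v^i\in V$ and $g(\bar x,\bar v^i)=0$. □

We next show that such a run exists near a regular point.

**LEMMA 5.** *Let $x^*$ be a regular FJ point. For all $x$ sufficiently close to $x^*$ and all sufficiently large $k$, there is a triple in Step 2 for which RUN$(x,k,\tau,\sigma,\delta)$ is never abandoned and $x_t\to x^*$.*

*Proof.* Otherwise there are $\hat x_\nu\to x^*$ and $k_\nu\to\infty$ for which no triple succeeds. We construct a successful triple along a subsequence.

*Choice of $\tau$.* Take $Y_0$ and $\rho$ from the definition of regularity. The set $Y_0$ is itself complete, so its gradients span $\mathcal A$. Hence there is $\omega>0$ such that

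$$\max_{v\in Y_0}|r^T\nabla_xg(x^*,v)|\ge\omega\quad\text{for every unit vector }r\in\mathcal A.$$

Let $L_1$ be a Lipschitz constant of $\nabla_xg(x^*,\cdot)$ on $V$. Fix $\tau\in\{2^{-1},2^{-2},\dots\}$ with

$$2\tau\le\rho,\qquad(1+2L_1)\tau<\omega,\qquad2L_0\tau\le1.$$

Also take $\tau$ smaller than every nonzero number among $\operatorname{dist}(\nabla f(x^*),\mathcal A)$, $|h_j(x^*,v)|$ and $\|\Gamma_K(x^*,v)\|$, for $v\in Y_0$.

*Choice of $\delta$.* Fix a power $\delta<\tau$ of $1/2$. For large $\nu$ we have $\delta\ge2^{-k_\nu}$, and each $v\in Y_0$ lies within $\tau$ of a candidate with label $T(v)$, namely a nearest point of $V_{k_\nu}$. After passing to a subsequence, we may therefore choose powers $\delta_\nu\to0$ with these properties.

*Identification of $F$.* Execute R1 and R2 with $\tau$ and $\delta_\nu$. There are finitely many labels and $V$ is bounded, so $N$ is bounded. Along a further subsequence, $N$, the labels, $B$ and $B'$ are constant. Thus $F$ is fixed. We may also assume that the starting points $y_{0,\nu}$ converge to some $y^*=(x^*,v^1,\dots,v^N)$.

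In R1, the quantities bounded by $\delta_\nu$ vanish in the limit, while those bounded below by $\tau$ do not. Hence $v^i\in Z$ and $T(v^i)=T_i$. Points of equal type are at least $\tau$ apart, so the $v^i$ are distinct. By maximality in R1, each $v\in Y_0$ lies within $2\tau$ of a $v^i$ of the same type. Therefore $Y=\{v^1,\dots,v^N\}$ is complete.

The Gram determinant of $a_B(y_{0,\nu})$ is at least $\tau^{2|B|}$. So $a_B(y^*)$ is linearly independent, and each $a_i(y^*)$, $i\ge1$, is within $\tau$ of its span. A unit vector $r\in\mathcal A$ orthogonal to this span would satisfy

$$|r^T\nabla_xg(x^*,v)|\le\tau+2L_1\tau<\omega\qquad(v\in Y_0),$$

which is impossible. Thus $a_B(y^*)$ is a basis of $\mathcal A$. By the choice of $\tau$, we have $0\in B'$ exactly when $\nabla f(x^*)\in\mathcal A$. Hence $F$ is associated with $Y$. Let $M$ be the manifold given by completeness.

*Choice of $\sigma$.* Scan the $v$-columns of $F'(y^*)$ with threshold zero. Fix $\sigma\in\{2^{-1},2^{-2},\dots\}$ below all positive distances met in this scan. By induction along the list, R3 selects the same columns for large $\nu$.

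Let $\mathcal E$ be the subspace of free coordinates. The free columns span the range of $F'(y^*)$. They are independent, because kernel vectors have zero $x$-component and the selected $v$-columns are independent. So $\mathcal E$ is a complement of $\ker F'(y^*)$, the tangent space of $M$.

Apply the inverse function theorem to $(y,e)\mapsto y+e$ on $M\times\mathcal E$. It gives points $y^*_\nu\in M$ with $y^*_\nu\to y^*$ and $y_{0,\nu}-y^*_\nu\in\mathcal E$. Each $y^*_\nu$ is a zero of $F$ with $x$-component $x^*$.

*The tests in R4.* Choose $0<\beta\le\beta_1$ and a ball about $y^*$ on which

$$\sigma_{\min}(J(y))\ge\beta,\qquad\|F'(y)\|\le\beta_1,\qquad\|F'(y)-F'(\tilde y)\|\le\beta^2/(4\beta_1),$$

and $c_j(v^i)<0$ for $j\notin I_i$. Put $e_t=\|y_t-y^*_\nu\|$. For large $\nu$, we have $\delta_\nu\le\beta$ and $e_0\le1$, and this ball contains the ball of radius $e_0$ about $y^*_\nu$. Induction with (15) gives

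$$e_{t+1}\le\frac{\beta}{4\beta_1}e_t,\qquad\|F(y_{t+1})\|\le\tfrac14\beta e_t,\qquad\|F(y_t)\|\ge\tfrac34\beta e_t.$$

Thus all tests other than the one on $\theta_\ell$ are passed. For $t=t_\ell\ge\ell$, we have $\|x_t-x^*\|\le4^{-t}\le\ell^{-1/2}$. Lemma 3(ii) and $2L_0\tau\le1$ show that this test is passed too. The run succeeds, a contradiction. □

We can now state the main result.

**THEOREM 2.** *Under Assumption 3, exactly one of the following occurs.*

*(A) After finitely many steps, Algorithm 1 enters a run that is never abandoned. Its iterates $y_t$ converge Q-superlinearly to $(\bar x,\bar v^1,\dots,\bar v^N)$, where $\bar x$ is a feasible FJ point and the $\bar v^i$ are attainers. If the Hessians of the data are locally Lipschitz, the convergence is Q-quadratic, and $\|x_t-\bar x\|\le\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ point evaluations of the data and their first two derivatives. The constant depends on the problem and on the choices in the algorithm.*

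*(B) Every run is abandoned. Every accumulation point of $\{x^k\}$ is stationary, and none is a regular FJ point. In particular, none is a feasible point satisfying Assumptions 1 and 2.*

*Proof.* Suppose that some run is never abandoned. Lemma 4 gives the limit and the rates. The work before that run is finite and independent of $\varepsilon$. Within it $N$ is fixed, and the tests $\theta_\ell$ up to step $t$ visit $\sum_{\ell:\,t_\ell\le t}|V_\ell|\le t$ grid points. So $t$ steps cost $O(t)$ evaluations, and (A) follows.

Otherwise, (B) follows from Theorem 1, Lemma 5 and Theorem 3 below. □

**COROLLARY.** *Let $f$ and all $g(\cdot,v)$ be convex, and let $\varphi$ be negative somewhere. Suppose that Assumption 3 holds and that a solution $x^*$ satisfies Assumptions 1 and 2. Then (A) occurs with $\bar x=x^*$.*

*Proof.* A stationary point with zero weight on $\nabla f$ would minimize $\varphi$ with a nonnegative value, which is impossible. So every stationary point is a KKT point, hence a solution. By convexity and (4), it equals $x^*$. Since $\{x^k\}$ is bounded, (B) is excluded. □

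### 4.3. REGULARITY

Let $x^*$ be feasible and let Assumption 2 hold. For a given $\bar v\in Z$, let $\mathcal T$ be the tangent space of $S$ at $\bar v$, and put $I_1=I(\bar v)\setminus I_0$. With all derivatives taken at $(x^*,\bar v)$, define

$$W=\Big\{w\in\mathbb R_+^{I_0}:\sum_{j\in I_0}w_jb_j=0\Big\},\qquad Q_w=\sum_{j\in I_0}w_j\nabla^2_{vv}h_j,\qquad C=\nabla^2_{xv}g\in\mathbb R^{n\times m}.$$

**LEMMA 6.** *(i) Near $\bar v$, we have $Z=\{v\in S:c_j(v)\le0,\ j\in I_1\}$. There is $\kappa_1>0$ with $h_0(x^*,v)\ge\kappa_1\operatorname{dist}(v,Z)^2$ for all $v\in V$ near $\bar v$.*

*(ii) If $b_j^T\zeta\le0$ for all $j\in I_0$ and $\zeta^TQ_w\zeta\le0$ for all $w\in W$, then $\zeta\in\mathcal T$. Conversely, all these quantities vanish for $\zeta\in\mathcal T$.*

*(iii) The points of $Z$ near $\bar v$ with type $T(\bar v)$ form a $C^1$ manifold $\Sigma(\bar v)$. If $(0,\xi)$ satisfies (8) at $\bar v$, then $\xi$ is tangent to $\Sigma(\bar v)$.*

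*Proof.* (i) On $V$ we have $h_0(x^*,v)\ge0\ge c_j(v)$. Hence (a) gives $h_0(x^*,v)\ge\kappa_0\operatorname{dist}(v,S)^2$ for $v\in V$ near $\bar v$, and the description of $Z$ follows.

By (c), the functions $c_j$, $j\in I_1$, are part of a $C^1$ coordinate system on $S$. Let $v\in V$ be near $\bar v$, and let $s$ be a nearest point of $S$. Then $c_j(s)_+=O(\|v-s\|)$. Replacing the positive ones among these coordinates by zero gives a point of $Z$ within $O(\|v-s\|)$ of $v$. This proves the inequality.

(ii) By Farkas' lemma, the inequalities $\zeta^TQ_w\zeta\le0$ give $r$ with

$$b_j^Tr+\zeta^T\nabla^2_{vv}h_j\,\zeta\le0\qquad(j\in I_0).$$

Along $v(t)=\bar v+t\zeta+\frac12t^2r$ with $t\downarrow0$, we get $h_j(x^*,v(t))\le o(t^2)$ for $j\in I_0$. By (a), $\operatorname{dist}(v(t),S)=o(t)$, so $\zeta\in\mathcal T$.

Conversely, let $\zeta\in\mathcal T$. Then $b_j^T\zeta=0$ for $j\in I_0$ by (a). By (b), each $\Gamma_K$ with $K\subset I_0$ that vanishes at $\bar v$ vanishes on $S$ near $\bar v$. Lemma 1(ii) gives $Q_w\zeta\in\operatorname{span}\{b_j:j\in I_0\}$, so $\zeta^TQ_w\zeta=0$.

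(iii) At $v\in S$ near $\bar v$, the vectors $b_j$, $j\in I_0$, are normal to $S$, and those with $j\in I_1$ have independent tangential parts. So a subfamily indexed by $K\subset I(\bar v)$ is dependent exactly when the one indexed by $K\cap I_0$ is. By (b), this does not depend on $v$. Thus, locally,

$$\Sigma(\bar v)=\{v\in S:c_j(v)=0,\ j\in I_1\},$$

which is a $C^1$ manifold by (c).

If $(0,\xi)$ satisfies (8), then (11) gives $b_j^T\xi=0$ for $j\in I(\bar v)$ and $\xi^TQ_w\xi=0$ for $w\in W$. By (ii), $\xi\in\mathcal T$. Hence $\xi$ is tangent to $\Sigma(\bar v)$. □

The next lemma turns quadratic growth into injectivity.

**LEMMA 7.** *Let Assumptions 1 and 2 hold. Suppose that $(d,X)$ satisfies (10), and that for every $v\in Z$ there is $\xi(v)$ satisfying (8) and (9). Then $d=0$.*

*Proof. First order terms.* Fix $\bar v\in Z$ and write $\xi=\xi(\bar v)$. By (11), we have $b_j^T\xi=0$ for $j\in I(\bar v)\setminus\{0\}$, $b_0^T\xi=\nabla_xg(x^*,\bar v)^Td$, and

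$$Q_w\xi-w_0C^Td\in\operatorname{span}\{b_j:w_j>0\}\qquad(w\in W).\tag{16}$$

If some $w\in W$ has $w_0>0$, then $b_0$ is a combination of the other $b_j$, so $b_0^T\xi=0$. Otherwise (16) gives $\xi^TQ_w\xi=0$ for all $w\in W$, and Lemma 6(ii) applies to $\xi$ or to $-\xi$. Thus

$$w_0=0\ \text{ for all }w\in W\quad\Longrightarrow\quad\xi\in\mathcal T,\tag{17}$$

and again $b_0^T\xi=0$. We have proved that

$$\nabla_xg(x^*,v)^Td=0\qquad(v\in Z).\tag{18}$$

*A parabola.* Suppose that $d\ne0$. Changing the signs of $d$, $X$ and all $\xi(v)$ if necessary, assume that $\nabla f(x^*)^Td\le0$. By (18), $Pd=d$. Put $e=-X^Td$ and multiply (9) and (10) by $d^T$. For every $v\in Z$ this gives

$$\nabla f^Te+d^T\nabla^2f\,d=0,\qquad\nabla_xg^Te+d^T\nabla^2_{xx}g\,d=-d^T\nabla^2_{xv}g\,\xi(v).\tag{19}$$

Let $x(t)=x^*+td+\frac12t^2e$. Then $f(x(t))\le f(x^*)+o(t^2)$ as $t\downarrow0$. By (4), for small $t>0$ there is $v_t\in V$ with

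$$g(x(t),v_t)\ge\alpha t^2,\qquad\alpha=\tfrac12\kappa\|d\|^2>0.$$

Along a sequence $t\downarrow0$, the points $v_t$ converge to some $\bar v$, which must belong to $Z$. From now on $S,\mathcal T,W,C$ and $\xi$ refer to this point.

Let $s_t$ be a point of $Z$ nearest to $v_t$, and put

$$\eta_t=(v_t-s_t)/t,\qquad\gamma_t=h_0(x^*,v_t)/t^2.$$

By Lemma 6(i), $s_t\in S$ and $\gamma_t\ge\kappa_1\|\eta_t\|^2$ for small $t$. Equation (18) at $s_t$ gives

$$\nabla_xg(x^*,v_t)^Td=t\,d^TC\eta_t+o(t\|\eta_t\|).$$

Expanding $g(x(t),v_t)$ in $x$ and using (19) at $\bar v$, we obtain

$$\alpha\le-\gamma_t+d^TC\eta_t-\tfrac12d^TC\xi+o(1)(1+\|\eta_t\|).$$

Hence $\eta_t$ and $\gamma_t$ are bounded. Along a subsequence they converge to $\eta$ and $\gamma\ge0$, with

$$\alpha\le-\gamma+d^TC\eta-\tfrac12d^TC\xi.\tag{20}$$

For $j\in I_0$ we have $h_j(x^*,s_t)=0$ and $h_j(x^*,v_t)\le\gamma_tt^2$. Therefore $b_j^T\eta\le0$.

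*Completing a square.* Let $w\in W$. Since $\sum_jw_jb_j^T\eta=0$, we have $b_j^T\eta=0$ whenever $w_j>0$. The same holds for $\xi$. Thus (16) gives

$$w_0d^TC\eta=\eta^TQ_w\xi,\qquad w_0d^TC\xi=\xi^TQ_w\xi.\tag{21}$$

By (b), the null space of the matrix with columns $b_j(x^*,s)$, $w_j>0$, depends continuously on $s\in S$. Projecting $w$ onto it gives vectors $w^t\to w$ with $\sum_jw^t_jb_j(x^*,s_t)=0$. For small $t$ they are nonnegative and have the same support as $w$. Taylor's formula at $s_t$ and the inequalities $c_j(v_t)\le0$ yield

$$w^t_0\gamma_tt^2\ge\sum_{j\in I_0}w^t_jh_j(x^*,v_t)=\tfrac12t^2\eta^TQ_w\eta+o(t^2).$$

So $w_0\gamma\ge\frac12\eta^TQ_w\eta$. Multiplying (20) by $w_0$ and using (21), we obtain

$$0\le w_0\alpha\le-\tfrac12(\eta-\xi)^TQ_w(\eta-\xi)\qquad(w\in W).\tag{22}$$

Also $b_j^T(\eta-\xi)\le0$ for $j\in I_0$. By Lemma 6(ii), $\eta-\xi\in\mathcal T$, and the right side of (22) is zero. Hence $w_0=0$ for all $w\in W$. By (17), both $\xi$ and $\eta$ belong to $\mathcal T$.

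Finally, the $C^1$ function $s\mapsto\nabla_xg(x^*,s)^Td$ vanishes on $Z$. In the coordinates on $S$ used in Lemma 6(i), the set $Z$ is defined by sign conditions on some coordinates. So all partial derivatives of this function on $S$ vanish at $\bar v$. Thus $d^TC\eta=d^TC\xi=0$, and (20) gives $\alpha\le0$, a contradiction. □

**THEOREM 3.** *A feasible point satisfying Assumptions 1 and 2 is a regular FJ point.*

*Proof.* By (4), $x^*$ is a local minimizer, hence an FJ point.

Call a finite $Y\subset Z$ *determining* if its gradients $\nabla_xg(x^*,v)$ span $\mathcal A$, and (10), together with (8) and (9) at all its points, forces $d=0$. Finite supersets in $Z$ of a determining set are determining.

A determining set $Y=\{v^1,\dots,v^N\}$ is complete. Indeed, any associated $F$ vanishes on

$$M=\{x^*\}\times\Sigma(v^1)\times\dots\times\Sigma(v^N),$$

because the types are constant there and all $a_i$, $i\in B\cup B'$, stay in the $|B|$-dimensional space $\mathcal A$. So the tangent space of $M$ lies in $\ker F'(y^*)$. Lemmas 2 and 6(iii) give the reverse inclusion.

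For $v\in Z$, the pairs $(d,X)$ for which (8) and (9) have a solution $\xi$ form a subspace of a fixed finite-dimensional space. The intersection of these subspaces over $Z$ equals their intersection over some finite $Y_0$. Enlarge $Y_0$ so that its gradients span $\mathcal A$. By Lemma 7, $Y_0$ is determining.

Now let $F$, $M$ and $y^*$ belong to $Y_0$, and let $\tilde y=(x^*,\tilde v^1,\dots,\tilde v^N)\in M$ be close to $y^*$. The points $\tilde v^i$ are distinct, and $F$ is associated with them as well. The kernel of $F'(\tilde y)$ contains the tangent space of $M$ at $\tilde y$. By lower semicontinuity of the rank, its dimension is at most $\dim M$. The two spaces therefore coincide, and Lemma 2 shows that $\{\tilde v^1,\dots,\tilde v^N\}$ is determining.

For small $\rho$, Lemma 6(iii) shows that every $Y$ in the definition of regularity contains such a set. Hence $Y$ is determining, and so complete. □

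We also compare regularity with the nonsingularity condition of [9].

**THEOREM 4.** *Let $z^*=(x^*,u,v,w)$ solve (3), with $x^*$ feasible and all $u_i>0$. Suppose that $v^1,\dots,v^p$ are distinct and exhaust $Z$. If at least one matrix in $\partial_CH(z^*)$ is nonsingular, then $x^*$ is a regular FJ point.*

*Proof.* The point $x^*$ is a KKT point. Take $Y_0=Z$ and $\rho$ so small that only $Y=Z$ has to be considered. It suffices to show that $F'(y^*)$ is injective, since we may then take $M=\{y^*\}$.

Let $(d,\xi^1,\dots,\xi^p)$ lie in its kernel. Lemma 2 gives

$$P\Big(\dot a_0+\sum_iu_i\dot a_i\Big)=X\Big(a_0+\sum_iu_ia_i\Big)=0.$$

So there is $\dot u$ with $\dot a_0+\sum_i(u_i\dot a_i+\dot u_ia_i)=0$.

At $v^i$ we have $u_ib_0+\sum_{j\ge1}w^i_jb_j=0$. By this and (11), both $b_0$ and $u_i\dot b_0+\sum_{j\ge1}w^i_j\dot b_j$ lie in the span of the $b_j$ with $w^i_j>0$. Hence there is $\dot w^i$, vanishing wherever $w^i$ does, with

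$$\dot u_ib_0+u_i\dot b_0+\sum_{j\ge1}(w^i_j\dot b_j+\dot w^i_jb_j)=0.$$

Thus the smooth components of $H$ have zero derivative in the direction $\dot z=(d,\dot u,\xi,\dot w)$. So does every argument of $\phi_{FB}$ in (3) that vanishes at $z^*$. At a zero of $\phi_{FB}$, the partial derivative with respect to a positive argument is zero. Therefore every matrix in $\partial_CH(z^*)$ annihilates $\dot z$, and $\dot z=0$. □

## 5. An Example

The following convex problem satisfies our assumptions, although (3) is degenerate for every choice of $p$:

$$f(x)=-x_1+x_2^2,\qquad g(x,v)=x_1+x_2v^2,\qquad c_1(v)=v-1,\quad c_2(v)=-v-1.$$

We have $\varphi(-1,0)<0$. Since $\varphi(x)\ge x_1$, we also have $\max\{f(x),\varphi(x)\}\ge\max\{|x_1|,x_2^2/2\}$. Thus $x^*=0$ satisfies Assumption 1. Here $Z=V$, and Assumption 2 holds with $S=\mathbb R$ and $I_0=\{0\}$.

If $0\in V_k$ for all $k$, then $\Psi_k(x)\ge-x_1+x_2^2+\frac12(x_1)_+^2$. So Assumption 3 holds for every feasible $x^0$. By the Corollary, Algorithm 1 then converges quadratically, with $\bar x=x^*$.

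Now consider a zero of (3). It satisfies

$$u\ge0,\qquad\sum_iu_i=1,\qquad2x_2+\sum_iu_i(v^i)^2=0.$$

If $x_2<0$, then some $i$ has $u_i>0$ and $v^i\ne0$. But that $v^i$ is a KKT point for maximizing the strictly concave function $x_2v^2$ on $V$, which forces $v^i=0$. Hence $x_2=0$, $v^i=0$ whenever $u_i>0$, and $x_1=0$.

Move all $v^i$ with $u_i>0$ to a small number $t$. Then $\|H\|=t^2$, while the distance to the zero set of $H$ is at least $|t|$. So, for every $p$, the local error bound $\operatorname{dist}(z,H^{-1}(0))=O(\|H(z)\|)$ fails at every zero. No theorem that assumes this bound for (3), or the stronger nonsingularity condition of [9], applies.

The difficulty for (3) lies in locating the point $v=0$ that carries the multiplier. System (7) does not have to locate it, because $g(x,v)=0$ at any two attainers with different values of $v^2$ already determines $x^*$.

## 6. The Case of an Interval: A Lower Bound

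We finally show that Assumption 2 cannot be omitted, even for a linear problem with one attainer. For $\psi\in C^\infty(\mathbb R)$, consider

$$\min\{x\in\mathbb R:\ \psi(v)-x\le0\ \ \forall v\in[0,1]\}.\tag{23}$$

Its solution $x^*=\max_{[0,1]}\psi$ satisfies Assumption 1 and EMFCQ. Consider a deterministic method that at each call chooses a point, adaptively, and receives all derivatives of $\psi$ there, including the value. Let $\hat x_N$ be its estimate after $N$ calls. The proof below is an adversary argument of the kind used in information-based complexity [19].

**THEOREM 5.** *For every such method there is $\psi$ for which (23) has exactly one attainer at $x^*$ and $\limsup_N|\hat x_N-x^*|^{1/N}\ge1$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and with $\chi=1$ on $[\frac13,\frac23]$. Start with $\psi_0=0$ and $A_0=[0,1]$. Suppose that $\psi_l$ equals a constant $m_l$ on the closed interval $A_l$.

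Run the method on $\psi_l$ for $N$ calls. Of the $N+1$ equal open subintervals of $A_l$, one contains no evaluation point. Let $\chi_l$ be $\chi$ rescaled to that subinterval, and let $A_{l+1}$ be its closed middle third. Put $\alpha_l=N^{-l-1}$. Since $\|\chi_l\|_{C^l}=O(N^l)$, we may take $N=N_l>l$ so large that

$$2\alpha_l\|\chi_l\|_{C^l}\le2^{-l},\qquad(\alpha_l/4)^{1/N_l}\ge1-2^{-l},\qquad\alpha_l\le\alpha_{l-1}/10\ \ (l\ge1).$$

Choose $\beta_l\in\{\alpha_l,2\alpha_l\}$ with $|\hat x_{N_l}-m_l-\beta_l|\ge\alpha_l/2$, and put $\psi_{l+1}=\psi_l+\beta_l\chi_l$.

The sum $\psi=\sum_l\beta_l\chi_l$ is smooth. Its maximum is $\sum_l\beta_l$, and it is attained only at the single point of $\bigcap_lA_l$. The function $\psi-\psi_l$ vanishes near the first $N_l$ evaluation points, so the method gives the same estimate $\hat x_{N_l}$ for $\psi$ as for $\psi_l$. Since $\sum_{i>l}\beta_i\le2\alpha_l/9$, we obtain $|\hat x_{N_l}-x^*|\ge\alpha_l/4$ for every $l$. □
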